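# Lex Reductions of Recursive Programs by a Forbidden Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem behind Cheng and Farzan's product construction for recursive programs: given well-matched visibly pushdown languages over disjoint alphabets and a visibly pushdown contextual order, the lexicographically least well-nested interleavings form a visibly pushdown language. We give a short proof. Its key observation is that a well-nested partial interleaving of well-matched words can always be completed. It follows that a well-nested interleaving is least exactly when it avoids one pattern, in the style of Anisimov and Knuth, and the theorem becomes an identity between languages. The same pattern yields an automaton whose number of states is polynomial for any fixed number of components. A small change to the pattern shows that the reduction is visibly pushdown even if the components are not well-matched.

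## 1 Introduction

Hypersafety properties [7], such as the monotonicity of a function, relate several executions of a program. A common way to verify one is to combine disjoint copies of the program into a *product program* and prove an ordinary safety property of the product [4, 5]. The product fixes an alignment of the copies, and a good alignment can make the proof much easier.

For recursive programs, the product should itself run on one stack. Cheng and Farzan [6] achieve this by allowing only *well-nested* interleavings, in which a return never closes a call of another component. A scheduler, modelled as a *contextual order*, selects the least such interleaving of each tuple of runs. The selected words form the *lex reduction*. Their central theorem [6, Theorem 4.4] says that if the components are well-matched visibly pushdown languages and the order is visibly pushdown, then the lex reduction is visibly pushdown, and so is again a recursive program.

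To see the difficulty, take the runs `()` and `[]`, and the fixed order `(` < `[` < `)` < `]`. The least interleaving is `([)]`, which is ill-nested. The least well-nested one is `([])`. Classical techniques for computing least interleavings assume a language closed under swapping letters of different components. They would discard `([])` in favour of a word that is not available.

The proof in [6] therefore passes through the full shuffle, which is closed. It recognizes the least words with a sleep-set automaton and introduces *coherent* orders, whose least words are well-nested. It then repairs the given order into a coherent one, and argues that the repaired order is visibly pushdown and selects the right words.

Our key observation is that closure under swaps is more than one needs. A lexicographic comparison is settled at the first difference, so it is enough to know which *prefixes* can be completed to a well-nested interleaving. For well-matched runs, all well-nested prefixes can. Hence a well-nested word is discarded exactly when, at some point, it passes over a smaller letter that was next in its own component and would have kept the prefix well-nested. In the example, `([])` passes over `)` after the prefix `([`, but survives because `([)` is ill-nested.

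In Section 3, we write the words containing this pattern as an explicit expression, which proves the theorem. The proof needs no sleep sets, coherence, or repaired order, and its only external ingredient is the standard closure theorem for visibly pushdown languages. It is given in full in Appendix A.1.

The remaining results are by-products, on which the main proof does not depend. Section 4 recovers the state bounds of [6] for well-matched components, and replaces the factor $2^{|\Sigma|}$ in the general bound by $\prod_i(|\Sigma_i|+1)$, where $\Sigma_i$ is the alphabet of the $i$-th component. Section 5 removes the assumption of well-matchedness from the main theorem.

## 2 Background

### 2.1 Languages and Automata

A *visibly pushdown alphabet* is a finite set $\Sigma$ partitioned into calls $\Sigma^{\mathsf{call}}$, returns $\Sigma^{\mathsf{ret}}$, and internals. Scan a word from left to right with an initially empty stack. Each call is pushed, and each return pops the top call and is *matched* with it. A return that finds the stack empty is *pending*, and so is a call that is never popped. A word is *well-matched* if it has no pending letter, and a language is well-matched if all its words are. We write $D$ for the set of well-matched words.

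A *visibly pushdown automaton* (VPA) is a nondeterministic pushdown automaton without $\epsilon$-moves that pushes one symbol on a call, pops one on a return, and ignores the stack on an internal. On an empty stack, a return reads a bottom symbol $\bot$ and leaves it in place. Acceptance is by final state, and the accepted languages are the *visibly pushdown languages* (VPLs).

Every regular language is a VPL. So is $D$: the state records whether the stack is empty, and is saved at calls and restored at returns. We cite one result.

**Theorem 2.1 (Alur and Madhusudan [1]).** *The VPLs over a fixed visibly pushdown alphabet are effectively closed under union, intersection, complement, and concatenation.*

### 2.2 Commutativity and Reductions

The definitions in this subsection are those of [6]. Fix a visibly pushdown alphabet $\Sigma=\Sigma_1\uplus\dots\uplus\Sigma_n$, whose parts we call *components*. Let $\pi_i$ erase the letters outside $\Sigma_i$.

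We write $w\equiv w'$ if $w'$ is obtained from $w$ by repeatedly swapping adjacent letters of different components [12]. This holds exactly when $\pi_i(w)=\pi_i(w')$ for all $i$, because swaps preserve projections and can sort any $w$ into $\pi_1(w)\cdots\pi_n(w)$.

**Definition 2.2 (Well-Nested Shuffle).** A word is *well-nested* if each of its matched pairs lies within one component. For languages $P_i\subseteq\Sigma_i^*$, the *shuffle* $P_1\parallel\dots\parallel P_n$ consists of the words $w$ with $\pi_i(w)\in P_i$ for all $i$. Its well-nested words form the *well-nested shuffle*, which we denote throughout by $W$.

Factors of well-nested words are well-nested.

**Definition 2.3 (Visibly Pushdown Contextual Order).** A *contextual order* $\prec$ assigns a strict total order $\prec_u$ on $\Sigma$ to each $u\in\Sigma^*$. It is *visibly pushdown* (a VPO) if there is a complete deterministic VPA $A$, with an order $\mathsf{ord}(p)$ attached to each state $p$, such that ${\prec_u}=\mathsf{ord}(p)$ whenever $A$ reaches $p$ on $u$.

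**Definition 2.4 (Lex Reduction).** Write $w'\preceq w$ if $w'$ is a prefix of $w$, or if $w'=uby$ and $w=uax$ for letters $b\prec_u a$. The *lex reduction* of a language $L$ is

$$\mathrm{red}_\prec(L)=\{w\in L:\text{ no } w'\in L\setminus\{w\}\text{ satisfies } w'\equiv w \text{ and } w'\preceq w\}.$$

## 3 Lex Reductions of the Well-Nested Shuffle

### 3.1 Well-Nested Prefixes

On a well-nested word, the components can share a stack without disturbing one another. Part (b) below is [6, Theorem 4.2]. We reprove it with the same product construction.

**Lemma 3.1 (Shared Stack).**

*(a) If $w$ is well-nested, then the matched pairs and pending letters of $\pi_i(w)$ are exactly those of $w$ that lie in $\Sigma_i$.*

*(b) If each $P_i$ is accepted by a VPA $M_i$ with state set $Q_i$, then $W$ is accepted by a VPA $M$ with state set $Q_1\times\dots\times Q_n$.*

A scheduler that keeps its prefix well-nested cannot get stuck on well-matched runs. The owner of the last pending call has not finished, and is always free to move.

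**Lemma 3.2 (No Dead Ends).** *Let $\rho_i\in\Sigma_i^*$ be well-matched for $i=1,\dots,n$. If $u$ is well-nested and each $\pi_i(u)$ is a prefix of $\rho_i$, then $u$ is a prefix of a well-nested word with projections $\rho_1,\dots,\rho_n$.*

### 3.2 The Forbidden Pattern

A letter $b$ is *blocked after $u$* if $b$ is a return, $u$ has a pending call, and the last such call is not in the component of $b$. For well-nested $u$, the word $ub$ is thus well-nested exactly when $b$ is not blocked after $u$.

**Definition 3.3 (Inversion).** An *inversion* of $w$ is a factorization $w=u\,a\,v\,b\,z$, where $a$ and $b$ are letters, such that

1. $av$ contains no letter from the component of $b$;
2. $b\prec_u a$; and
3. $b$ is not blocked after $u$.

*Example.* The runs from Section 1 have four well-nested interleavings. The words `[()]` and `[]()` have an inversion in which $u$ is empty and $b$ is `(`. The word `()[]` has one in which $u$ is `(` and $b$ is `[`. The word `([])` has none.

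**Lemma 3.4 (Forbidden Pattern).** *Let $P_1,\dots,P_n$ be well-matched and let $\prec$ be a contextual order. A word of $W$ belongs to $\mathrm{red}_\prec(W)$ if and only if it has no inversion.*

Let $O_{b,a}=\{u: b\prec_u a\}$, and let $B_b$ be the set of words after which $b$ is blocked. Lemma 3.4 then reads

$$\mathrm{red}_\prec(W)\;=\;W\;\setminus\;\bigcup_{i=1}^n\ \bigcup_{b\in\Sigma_i,\ a\notin\Sigma_i}(O_{b,a}\setminus B_b)\;a\,(\Sigma\setminus\Sigma_i)^*\,b\,\Sigma^*. \tag{1}$$

When the components and the order are visibly pushdown, so is every language on the right. This gives the main theorem.

**Theorem 3.5 (Visibly Pushdown Lex Reduction [6, Theorem 4.4]).** *Let $P_1,\dots,P_n$ be well-matched VPLs over disjoint alphabets, let $W$ be their well-nested shuffle, and let $\prec$ be a VPO. Then $\mathrm{red}_\prec(W)$ is a VPL, and a VPA for it can be computed from the given automata.*

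### 3.3 Reductions of the Full Shuffle

Theorems 3.14 and 3.18 of [6], which there lead up to the main theorem, now follow from it. An order is *coherent* if, whenever the last pending call of $u$ lies in $\Sigma_i$, the order $\prec_u$ places all of $\Sigma_i$ before all returns of other components.

**Corollary 3.6.** *Under the hypotheses of Theorem 3.5, if $\mathrm{red}_\prec(P_1\parallel\dots\parallel P_n)$ contains only well-nested words, then it equals $\mathrm{red}_\prec(W)$ and is a VPL. This is the case whenever $\prec$ is coherent.*

## 4 Constructing Reductions

Applying the closure constructions to (1) is wasteful, since complementation involves determinization. An automaton can instead guess the next letter of every component, and refuse any move that would create an inversion. This derives Theorem 3.5 from Lemmas 3.1 and 3.4 without even using Theorem 2.1.

Less guessing is needed for the *uniform* orders of [6]. The order $\prec$ is uniform for $M_1,\dots,M_n$ if the following holds for all words $u$ and all states $q,q'$ of different automata: if some letter leaving $q$ precedes some letter leaving $q'$ in $\prec_u$, then every letter leaving $q$ precedes every letter leaving $q'$.

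**Theorem 4.1 (Size of the Reduction).** *Let each $P_i$ be a well-matched language accepted by a VPA $M_i$ with state set $Q_i$. Let $\prec$ be a VPO whose automaton has state set $Q_A$. Then $\mathrm{red}_\prec(W)$ is accepted by a nondeterministic VPA with at most*

$$(n+1)\,|Q_A|\,\prod_{i=1}^n |Q_i|\,(|\Sigma_i|+1)$$

*states. If $\prec$ is uniform for $M_1,\dots,M_n$, then each factor $|\Sigma_i|+1$ can be replaced by $3$.*

Since $|\Sigma_i|+1\le 2^{|\Sigma_i|}$, this implies the bound $O(q^n\,|Q_A|\,n\,2^{|\Sigma|})$ stated in [6] for components with at most $q$ states. Our bound is polynomial for fixed $n$. For two components and a uniform order, we obtain $O(|Q_1||Q_2||Q_A|)$ states, which is the bound of [6, Theorem 4.5] without its factor for the stack alphabets.

## 5 Components with Pending Calls and Returns

Well-matchedness is a standing assumption in [6], and Lemma 3.2 fails without it. For the runs `(` and `]`, the prefix `(` is well-nested but its only completion `(]` is not.

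This turns out to be the only new obstacle. Call an inversion $u\,a\,v\,b\,z$ *spurious* if $b$ is a call, the word $av$ has a pending return, and the word $z$ has none.

**Theorem 5.1.** *Let $P_1,\dots,P_n$ be arbitrary VPLs over disjoint alphabets and let $\prec$ be a VPO. Then $\mathrm{red}_\prec(W)$ consists of the words of $W$ whose inversions are all spurious, and it is a VPL.*

## 6 Related Work

The closest work is that of Cheng and Farzan [6], to whom the framework, Theorem 3.5, Corollary 3.6, and the product in Lemma 3.1(b) are due. Their Section 4.3 also observes that the least well-nested interleaving of two words can be computed greedily, and Lemma 3.2 is implicit in that observation. They use it for a separate construction, for two components and a uniform order, whose correctness they outline. We turn it into a condition on words that does not mention the component automata. This is what lets it prove the general theorem.

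**Lexicographic Normal Forms.** Anisimov and Knuth [2] characterized the least words of commutation classes under a fixed order. They are the words with no factor $avb$ in which $b<a$ and $b$ commutes with every letter of $av$. Definition 3.3 is their pattern with a context-dependent order and one extra condition, and (1) is modelled on the resulting classical proof that these normal forms are a regular language. Our contribution is to show that this extra condition accounts exactly for well-nestedness when the components are well-matched. Guessing letters ahead and checking them later, as in Section 4, is a standard device of automata theory.

**Reductions for Iterative Programs.** Sleep sets [11] underlie the reductions used for hypersafety and concurrency in [8, 9, 10], which [6] extends to recursion. They handle arbitrary commutativity relations. Our argument, like the theorem it proves, concerns the relation in which letters commute exactly when they belong to different components.

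**Scheduled Shuffles.** Barloy, Cadilhac, and Ockerlund [3] study when shuffling context-free languages along a regular schedule preserves context-freeness. Their schedules specify only which component moves. They do not enforce well-nestedness, and context-freeness is often lost.

## A Proofs

### A.1 The Main Theorem

*Proof of Lemma 3.1.* (a) As we scan $w$, the $\Sigma_i$-entries of the stack always form the stack of the scan of $\pi_i(w)$. Calls and internals clearly preserve this. A return either finds the stack empty, or pops a call of its own component, which is then also the topmost call of that component. So each return meets the same call, or the empty stack, in both scans.

(b) Make the stack alphabets of the $M_i$ disjoint, except for $\bot$. On a letter of $\Sigma_i$, let $M$ perform a transition of $M_i$ on the $i$-th coordinate and on the shared stack. A state is initial, or final, if all its coordinates are. Only $M_i$ can pop a symbol pushed by $M_i$, so $M$ has runs only on well-nested words. On a well-nested $w$, part (a) shows that the runs of $M$ are exactly the interleavings along $w$ of runs of the $M_i$ on the words $\pi_i(w)$. Hence $M$ accepts $W$. ∎

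*Proof of Lemma 3.2.* It suffices to extend $u$ by one letter, preserving the hypotheses, whenever some $\rho_i$ is unfinished. If $u$ has no pending call, append the next letter of any unfinished $\rho_i$. This creates no matched pair. Otherwise, let the last pending call of $u$ lie in $\Sigma_i$. It is pending in $\pi_i(u)$ by Lemma 3.1(a), so the well-matched word $\rho_i$ is unfinished. Append its next letter. If this creates a matched pair, that pair lies in $\Sigma_i$. ∎

*Proof of Lemma 3.4.* Suppose $w\in W\setminus\mathrm{red}_\prec(W)$. Equivalent words have equal length, so $w=uax$ is equivalent to some $uby\in W$ with $b\prec_u a$. Let $b\in\Sigma_i$. As $\pi_i(ax)=\pi_i(by)$, the first $\Sigma_i$-letter of $ax$ is $b$. Since $a\ne b$, we can write $x=vbz$ with no $\Sigma_i$-letter in $av$. The word $ub$ is well-nested, being a prefix of $uby$. So $uavbz$ is an inversion.

Conversely, let $uavbz$ be an inversion of $w\in W$. By condition 3, $ub$ is well-nested. By condition 1, each $\pi_j(ub)$ is a prefix of $\pi_j(w)$. Lemma 3.2 extends $ub$ to a well-nested word $w'$ with the same projections as $w$, so $w'\in W$ and $w'\equiv w$. By condition 2, $w'\preceq w$ and $w'\ne w$. Thus $w\notin\mathrm{red}_\prec(W)$. ∎

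*Proof of Theorem 3.5.* The language $W$ is a VPL by Lemma 3.1(b). The automaton $A$ accepts $O_{b,a}$ if we take as final the states $p$ such that $b$ precedes $a$ in $\mathsf{ord}(p)$. If $b\in\Sigma_i$ is a return, then $B_b=\Sigma^*(\Sigma^{\mathsf{call}}\setminus\Sigma_i)D$, and otherwise $B_b=\varnothing$. Now apply Theorem 2.1 to (1). ∎

### A.2 The By-Products

*Proof of Corollary 3.6.* Each equivalence class of the shuffle is finite and totally ordered by $\preceq$. Indeed, $\preceq$ is the left-to-right order on the leaves of the prefix tree of the class, with the children of each node $u$ sorted by $\prec_u$. If the least word of a class is well-nested, it is also the least well-nested word of that class. So the two reductions are equal, and Theorem 3.5 applies.

For the last claim, we use the argument of [6, Proposition 3.17]. Write an ill-nested word of the shuffle as $urx$, where $u$ is well-nested and the return $r$ is blocked after $u$. Let the last pending call of $u$ lie in $\Sigma_i$. By Lemma 3.1(a) and the well-matchedness of $P_i$, the word $x$ contains a $\Sigma_i$-letter. Moving the first one in front of $r$ gives an equivalent word, which is smaller by coherence. ∎

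*Proof of Theorem 4.1.* We use two auxiliary automata.

The deterministic VPA $T$ has states $0,\dots,n$ and starts at $0$. On a call of $\Sigma_i$, it pushes its state and moves to $i$. On a return, it moves to the popped state, or to $0$ on $\bot$. On an internal, it stays put. Its state $t$ after $u$ is the component of the last pending call, or $0$ if there is none. So $b\in\Sigma_j$ is blocked after $u$ exactly when $b$ is a return and $t\notin\{0,j\}$.

Let $h(x)$ be the vector whose $j$-th entry is the first letter of $\pi_j(x)$, or $\mathsf{end}$ if there is none. For $a\in\Sigma_i$, we have $h(ax)=h(x)[i\mapsto a]$. The finite automaton $H$ has state set $\prod_j(\Sigma_j\cup\{\mathsf{end}\})$. All states are initial, and only $h(\epsilon)$ is final. For every state $g$ and letter $a\in\Sigma_i$, there is an $a$-transition from $g[i\mapsto a]$ to $g$. By induction from the end of the input, $H$ has exactly one accepting run on each word, and that run is in state $h(x)$ when $x$ remains to be read.

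Run $M$, $A$, $T$, and $H$ in parallel, with all states of $A$ and $T$ final. The three stacks always have equal height, so they form one stack of tuples. This VPA accepts $W$ and has the stated number of states. For $a\in\Sigma_i$, delete the $a$-transitions leaving a state $(q_1,\dots,q_n,p,t,g)$ if, for some $j\ne i$,

- $g_j\ne\mathsf{end}$,
- $g_j$ is not blocked according to $t$, and
- $g_j$ precedes $a$ in $\mathsf{ord}(p)$.

An accepting run on $w$ uses a deleted transition exactly when $w$ has an inversion. By Lemma 3.4, the remaining automaton accepts $\mathrm{red}_\prec(W)$.

If $\prec$ is uniform, let $H$ record each entry only as "end", "return", or "non-return", with the corresponding update rule. This suffices for the first two tests. Replace the third by "some letter leaving $q_j$ precedes $a$ in $\mathsf{ord}(p)$". In an accepting run, $a$ leaves $q_i$ and the next $\Sigma_j$-letter leaves $q_j$, so the old and new tests agree by uniformity. ∎

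*Proof of Theorem 5.1.* We write an inversion as $w=usbz$, with $s=av$ and $b\in\Sigma_i$.

Suppose $w\in W\setminus\mathrm{red}_\prec(W)$. The first half of the proof of Lemma 3.4 does not use well-matchedness. It gives an inversion $w=usbz$ and an equivalent word $uby\in W$. Assume that $b$ is a call and $z$ has no pending return. Then $b$ is pending in $w$, and hence in $uby$ by Lemma 3.1(a). So $by$ has no pending return. The words $by$ and $sbz$ are well-nested and have equal projections. By Lemma 3.1(a) again, $sbz$ has no pending return, and neither does its prefix $s$. Thus the inversion is not spurious.

Conversely, let $usbz$ be a non-spurious inversion of $w\in W$. It suffices to find a well-nested $w'\equiv w$ that begins with $ub$. Recall that $s$ has no $\Sigma_i$-letter, and note that inserting or deleting a well-matched factor does not change how the other letters are matched.

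- *$b$ is an internal, or a call matched in $w$.* Write $bz=dz'$ with $d$ nonempty and well-matched. Each $\pi_j(d)$ is well-matched by Lemma 3.1(a). Take $w'=u\,\pi_i(d)\,s\,e\,z'$, where $e$ is the concatenation of the $\pi_j(d)$ for $j\ne i$.

- *$b$ is a call pending in $w$.* Then $z$ has no pending return, and neither does $s$, since the inversion is not spurious. Take $w'=ubsz$. Each of its matched pairs lies inside $u$, $s$, or $z$.

- *$b$ is a return.* Take $w'=ubsz$. The word $s$ has no pending call, since the last one would be matched with $b$ in $w$. If $u$ has no pending call either, each matched pair of $w'$ lies inside $u$, $s$, or $z$. Otherwise, the last pending call of $u$ lies in $\Sigma_i$, because $b$ is not blocked. No letter of $s$ can be matched with that call in $w$, so $s$ has no pending return. Thus $s$ is well-matched, and moving it preserves well-nestedness.

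This proves the characterization. The words with a pending return form the VPL $R=D\,\Sigma^{\mathsf{ret}}\,\Sigma^*$. In each term of (1) in which $b$ is a call, put $S=a(\Sigma\setminus\Sigma_i)^*$ and replace the factor $S\,b\,\Sigma^*$ by

$$\big((S\setminus R)\,b\,\Sigma^*\big)\ \cup\ \big(S\,b\,R\big).$$

The union in (1) now describes the words with a non-spurious inversion. The languages $W$, $O_{b,a}$, and $B_b$ are VPLs as before, so $\mathrm{red}_\prec(W)$ is a VPL by Theorem 2.1. ∎
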